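# A Short Proof of Robust Rank Aggregation from Adversarially Corrupted Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Agarwal, Khanna and Patil (2020) showed that Bradley–Terry–Luce weights can be recovered efficiently from an Erdős–Rényi comparison graph $G_{n,p}$, with $np\ge c\log n$ for a large constant $c$, after an adversary contaminates an $O(\log(np)/\log n)$ fraction of the edges at each vertex. Recovery is exact from perfect data. With $L$ comparisons per edge and weights of bounded ratio, the $\ell_1$ error is $O(\sqrt{\log n/L})$. We give a short proof of this guarantee using a different linear program, the classical least absolute deviations fit to the log-odds. The proof tests optimality on the level sets of the error, and the only facts it needs about the random graph are its degrees and cut sizes. It applies to every contamination rate up to $1/4-\eta$, provided $np\ge 24\eta^{-2}\log n$. For fixed $\eta>0$ this includes sparse graphs, and $1/4$ is the threshold for identifiability.

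## 1. Introduction

Search engines, online stores and recommenders turn pairwise comparisons into rankings. Anyone who profits from a ranking has a reason to tamper with the comparisons, so it matters how much tampering an efficient estimator can withstand.

Agarwal, Agarwal, Khanna and Patil (2020), henceforth AAKP, studied this question in the Bradley–Terry–Luce (BTL) model. Their adversary inserts, deletes and relabels edges of the comparison graph, with a budget at each vertex of $\gamma$ times its degree. They proved that on Erdős–Rényi graphs the weights are identifiable below $\gamma=1/4$ and need not be identifiable above it. Their main result, Theorem 3 of their conference presentation, is algorithmic.

> **Recovery theorem (AAKP).** Let the truthful comparison graph be $G_{n,p}$, with $np\ge c\log n$ for a large constant $c$, and let $\gamma=O(\log(np)/\log n)$. With high probability, an efficient algorithm based on linear programming recovers the true weights $w^*$ exactly from perfect data, and to $\ell_1$ error $O(\sqrt{\log n/L})$ from $L$ comparisons per edge.

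The constant in the bound on $\gamma$ must keep $\gamma$ below the identifiability threshold. The constant in the error depends on the ratio $b$ of the largest weight to the smallest, as it must (Section 4.3). On sparse graphs their linear program is solved in time $n^{2+o(1)}$.

Their proof has four stages. It solves a hitting-set relaxation over inconsistent cycles and rounds the solution to prune the graph. It then proves a robust connectivity property of $G_{n,p}$ to control the surviving edges, and analyzes Accelerated Spectral Ranking (Agarwal et al., 2018) on those edges.

### 1.1. Overview of Results

We replace all four stages by a single fit: choose log-weights that minimize the total absolute disagreement with the observed log-odds. Thus we prove the recovery guarantee with a simpler algorithm, and make no claim about the pruning procedure of AAKP.

* **General graphs.** If clean edges are accurate and outnumber corrupted edges by a margin in every cut, the error of the fit has an exponential tail. This gives a deterministic error bound (Theorem 1). The main step, Lemma 1, is one counting inequality.
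* **Erdős–Rényi graphs.** If $\gamma\le 1/4-\eta$ and $np\ge 24\eta^{-2}\log n$, Chernoff bounds supply the margin. This proves the recovery theorem with explicit dependence on $b$ (Theorem 2). The algorithm uses $O(n^2\log^2 n)$ arithmetic operations when $np=O(\log n)$.

In the sparse regime, the tolerated contamination therefore rises from $O(\log\log n/\log n)$ to any constant below $1/4$. A short further argument removes the factor $\sqrt{\log n}$ from the error (Corollary 1).

### 1.2. Related Work

The estimator is not new. Hochbaum and Levin (2006) fit scores to pairwise differences by network flow methods. Jiang et al. (2011) and Osting et al. (2013) studied the $\ell_1$ fit, the latter using graph cuts.

The same additive problem is known as translation synchronization. Huang et al. (2017) discuss its $\ell_1$ formulation and prove recovery and stability results for truncated least squares. Bahreinian and Tron (2019) study when the $\ell_1$ fit is exact if the uncorrupted measurements are noiseless. For planar rotations, Maunu and Lerman (2020) tolerate any outlier fraction below $1/4$ per vertex, assuming noiseless inliers, a good initialization and a connectivity condition. We know of no proof of the AAKP recovery theorem other than the original.

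Our argument also borrows several ideas. Clean majorities in cuts and the constant $1/4$ come from AAKP, and Lemma 2 is a quantitative form of their identifiability result, proved here from scratch. Without noise, the cut condition acts as the null space property of $\ell_1$ decoding (see Candès and Tao, 2005). Testing a minimizer on its own level sets goes back to De Giorgi (1957). Deriving exponential tails from expansion is due to Gromov and Milman (1983) and Alon and Milman (1985). Our contribution is to combine these ideas into a short analysis that handles noise and contamination together.

### 1.3. Organization

Section 2 describes the model. Section 3 gives the algorithm and analyzes it on general graphs. Section 4 treats Erdős–Rényi graphs.

## 2. Problem Setting and Preliminaries

### 2.1. The Bradley–Terry–Luce Model

There are $n\ge2$ items with positive weights $w_i^*$ summing to $1$. Item $i$ beats item $j$ with probability $p^*_{ij}=w_i^*/(w_i^*+w_j^*)$. Put $b=\max_{i,j}w_i^*/w_j^*$, so that

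$$w_i^*\le b/n\qquad\text{and}\qquad p^*_{ij}\ge 1/(2b).$$

The truthful data is a graph $G^*=([n],E^*)$ whose edges carry labels $\hat p_{ij}=1-\hat p_{ji}\in[0,1]$. We call the data

* *perfect* if $\hat p_{ij}=p^*_{ij}$;
* *sampled* if $L\hat p_{ij}\sim\mathrm{Binomial}(L,p^*_{ij})$, independently over the edges;
* *$\epsilon$-accurate* if $|\hat p_{ij}-p^*_{ij}|\le\epsilon$, with errors that are otherwise arbitrary.

### 2.2. Adversarial Contamination Model

An adversary who knows $w^*$ and the truthful data may insert labeled edges, delete edges and change labels. The contamination has *rate at most $\gamma$* if each vertex $i$ lies in at most $\gamma\deg_{G^*}(i)$ altered pairs. The algorithm receives only the resulting graph $G=([n],E)$ and its labels $q_{ij}=1-q_{ji}\in[0,1]$.

An edge of $G$ is *clean* if the adversary did not touch it, and *corrupted* otherwise. For $S\subseteq[n]$, let $\mathrm{clean}(S)$ and $\mathrm{corr}(S)$ count the edges of each kind with exactly one end in $S$.

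### 2.3. Chernoff Bounds

Logarithms are natural. Let $X$ be a sum of independent indicator variables with mean $\mu$. For $0<t\le1$ and $\mu'\ge\mu$,

$$\Pr[X\le(1-t)\mu]\le e^{-t^2\mu/2},\qquad \Pr[X\ge(1+t)\mu']\le e^{-t^2\mu'/3}.\tag{1}$$

## 3. A Cut-Based Recovery Guarantee for General Graphs

### 3.1. An Algorithm for Weight Recovery

**Algorithm 1.**

1. For each edge, set $y_{ij}=\log(q_{ij}/q_{ji})$, or $y_{ij}=0$ if $q_{ij}\in\{0,1\}$.
2. Find any $x\in\mathbb R^n$ minimizing
$$F(x)=\sum_{\{i,j\}\in E}|x_i-x_j-y_{ij}|.$$
3. Return $w_i=e^{x_i}/\sum_j e^{x_j}$.

Since $y_{ji}=-y_{ij}$, the terms of $F$ do not depend on how the edges are oriented. Step 2 is a feasible linear program bounded below, so a minimizer exists. The algorithm needs none of the parameters $p,\gamma,b,L,\epsilon$.

### 3.2. Error Bound

**Theorem 1.** *Let $D>0$, $0<\eta\le1$ and $\delta\ge0$. Suppose the edges of $G$ are divided, in any way, into clean and corrupted edges so that:*

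1. *every vertex meets at most $D$ clean edges;*
2. *$\mathrm{clean}(S)-\mathrm{corr}(S)\ge\eta D|S|$ whenever $|S|\le n/2$;*
3. *$|y_{ij}-\log(w_i^*/w_j^*)|\le\delta$ on every clean edge.*

*Then every output of Algorithm 1 satisfies*

$$\|w-w^*\|_1\le \frac{16\,\delta}{\eta}\log(3b).$$

Fix a minimizer $x$, and let $z_i=x_i-\log w_i^*$ be its error. Adding a constant to $x$ changes neither $F$ nor $w$. We may therefore assume that $0$ is a median of $z$: at most $n/2$ entries are positive and at most $n/2$ are negative.

**Lemma 1.** *Under the hypotheses of Theorem 1, for every integer $k\ge0$,*

$$\#\{i:|z_i|>k\delta\}\le n(1-\eta/2)^k.$$

*Proof.* Let $S_k=\{i:z_i>k\delta\}$, so $|S_k|\le n/2$. Lower $x_i$ by a small $h>0$ for every $i\in S_k$. Only the terms of $F$ on edges leaving $S_k$ change, and each grows by at most $h$.

A clean edge with $i\in S_{k+1}$ and $j\notin S_k$ has

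$$x_i-x_j-y_{ij}\ge z_i-z_j-\delta>0,$$

so its term falls by exactly $h$ when $h$ is small. Every other clean edge leaving $S_k$ has an end in $S_k\setminus S_{k+1}$, so there are at most $D(|S_k|-|S_{k+1}|)$ of them. Since $F$ cannot decrease,

$$0\le \mathrm{corr}(S_k)-\mathrm{clean}(S_k)+2D\big(|S_k|-|S_{k+1}|\big).$$

By hypothesis 2, this gives $|S_{k+1}|\le(1-\eta/2)|S_k|$. Hence $|S_k|\le (n/2)(1-\eta/2)^k$. Raising $x$ on the sets $\{i:z_i<-k\delta\}$ gives the same bound for them. ∎

*Proof of Theorem 1.* If $\delta=0$, letting $k\to\infty$ in Lemma 1 gives $z=0$, so $w=w^*$. Otherwise put $s=4\delta/\eta$ and $\tau=s\log(3b)$. We must show $\|w-w^*\|_1\le4\tau$. The distance is at most $2$, so we may assume $\tau<1/2$, and then $s<1$.

For $t\ge0$, Lemma 1 with $k=\lfloor t/\delta\rfloor$ gives

$$\#\{i:|z_i|>t\}\le ne^{\eta/2}e^{-\eta t/(2\delta)}\le 2ne^{-2t/s}.$$

Using $w_i^*\le b/n$ and integrating this tail,

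$$\sum_i w_i^*e^{|z_i|/s}\le\frac bn\left(n+\int_0^\infty\frac{e^{t/s}}{s}\,2ne^{-2t/s}\,dt\right)=3b.$$

Jensen's inequality for the concave function $u\mapsto u^s$ yields $\sum_iw_i^*e^{|z_i|}\le(3b)^s=e^\tau$. So the vector $v_i=e^{x_i}=w_i^*e^{z_i}$ satisfies

$$\|v-w^*\|_1\le\sum_iw_i^*\big(e^{|z_i|}-1\big)\le e^\tau-1\le2\tau.$$

Finally $w=v/\|v\|_1$, so $\|w-v\|_1=\big|1-\|v\|_1\big|\le\|v-w^*\|_1\le 2\tau$. The triangle inequality completes the proof. ∎

### 3.3. Running Time

As a linear program of polynomial size, Step 2 is efficiently solvable. The standard reduction to minimum cost flow gives an explicit bound. We count arithmetic operations on reals, with $\log$ and $\exp$ at unit cost, and write $m=|E|$.

We use the successive shortest path algorithm (Ahuja et al., 1993, Chapter 9) in the following form. Given a digraph with $M$ arcs of capacity $1$ and real costs $y_{ij}$, it finds a circulation $f$ with values in $\{0,1\}$ and potentials $x$ such that

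$$f_{ij}=1\ \text{ if } x_i-x_j>y_{ij},\qquad f_{ij}=0\ \text{ if } x_i-x_j<y_{ij}.$$

It saturates the arcs of negative cost and then restores flow conservation with at most $M$ runs of Dijkstra's algorithm. Each run takes $O(M+n\log n)$ operations.

Apply this to the $2m$ arcs obtained by orienting each edge of $G$ both ways. Because $f$ is a circulation, every $x'\in\mathbb R^n$ satisfies

$$-\sum_{(i,j)}y_{ij}f_{ij}=\sum_{(i,j)}(x'_i-x'_j-y_{ij})f_{ij}\le\sum_{(i,j)}\max\{x'_i-x'_j-y_{ij},0\}=F(x').$$

Equality holds at $x'=x$, so $x$ minimizes $F$. Step 2 therefore takes $O(m(m+n\log n))$ operations, and the other steps take $O(m+n)$.

## 4. Results for Erdős–Rényi Comparison Graphs

Throughout this section $G^*\sim G_{n,p}$, and

$$0<\eta\le\tfrac14,\qquad np\ge24\,\eta^{-2}\log n,\qquad \gamma\le\tfrac14-\eta.\tag{2}$$

### 4.1. Cut Margins

**Lemma 2.** *Assume (2), and put $D=(1+\eta)np$. With probability at least $1-n^{-3}$, the graph $G^*$ has maximum degree at most $D$, and hypotheses 1 and 2 of Theorem 1 hold after every contamination of rate at most $\gamma$.*

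*Proof.* By (1), a given degree exceeds $D$ with probability at most $e^{-\eta^2np/3}\le n^{-8}$.

For a set of size $k$ with $1\le k\le n/2$, the expected number of edges leaving it is $pk(n-k)\ge knp/2$. Fewer than $(1-\eta)knp/2$ leave it with probability at most $e^{-\eta^2knp/4}\le n^{-6k}$. There are at most $n^k$ such sets, so the total failure probability is at most $n^{-7}+\sum_{k\ge1}n^{-5k}\le n^{-3}$.

Suppose none of these failures occurs. Hypothesis 1 is then immediate. Let $|S|\le n/2$. Before contamination, $\mathrm{clean}(S)-\mathrm{corr}(S)$ is at least $(1-\eta)np|S|/2\ge(\frac12-\eta)D|S|$. The adversary alters at most $\gamma D|S|$ pairs crossing the cut, and each lowers the difference by at most $2$. What remains is at least

$$(\tfrac12-\eta-2\gamma)D|S|\ge\eta D|S|.\qquad∎$$

### 4.2. Recovery Guarantees

**Theorem 2.** *Assume (2). With probability at least $1-3n^{-3}$ over the truthful data, the following holds for every contamination of rate at most $\gamma$ and every output $w$ of Algorithm 1.*

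*(a) For perfect data, $w=w^*$.*

*(b) For sampled data,*
$$\|w-w^*\|_1\le\frac{270}{\eta}\,\sqrt b\,\log(3b)\sqrt{\frac{\log n}{L}}.$$

*(c) For $\epsilon$-accurate data, $\|w-w^*\|_1\le 96\,\eta^{-1}\,b\log(3b)\,\epsilon$.*

*On the same event the algorithm uses $O(n^4p^2)$ arithmetic operations, which is $O(n^2\log^2n)$ when $np=O(\log n)$.*

Taking $\eta$ to be a constant, parts (a) and (b) contain the AAKP recovery theorem.

*Proof.* In the three cases set, respectively,

$$\rho=0,\qquad \rho=\sqrt{30\,b\log n/L},\qquad \rho=2b\epsilon.$$

It suffices to prove $\|w-w^*\|_1\le48\rho\,\eta^{-1}\log(3b)$. This is trivial if $\rho>1/2$, so assume $\rho\le1/2$. We claim that

$$|\hat p_{ij}-p^*_{ij}|\le\rho\,p^*_{ij}\quad\text{for both orientations of every edge of }G^*.\tag{3}$$

In cases (a) and (c) this follows from $p^*_{ij}\ge1/(2b)$. In case (b), condition on $G^*$. By (1), each of the at most $n^2$ inequalities fails with probability at most $2e^{-\rho^2L/(6b)}=2n^{-5}$. So (3) holds with probability at least $1-2n^{-3}$.

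Given (3), every clean edge has its label in $(0,1)$ and satisfies

$$\big|y_{ij}-\log(w_i^*/w_j^*)\big|\le\log\frac{1+\rho}{1-\rho}\le3\rho.$$

On the event of Lemma 2, Theorem 1 with $\delta=3\rho$ gives the required bound. On that event also $m\le(1+\gamma)|E^*|\le nD$, and Section 3.3 gives the running time. ∎

### 4.3. Remarks

**Removing the logarithm.** Since a constant fraction of corrupted edges is allowed, edges with unusually large sampling error can be counted among them.

**Corollary 1.** *Assume (2) and sampled data. With probability at least $1-2n^{-3}$, for every contamination of rate at most $\gamma$, every output of Algorithm 1 satisfies*

$$\|w-w^*\|_1\le280\,\eta^{-3/2}\log(3b)\sqrt{b/L}.$$

*Proof.* Put $\rho=\sqrt{8b/(\eta L)}$. As before, we may assume $\rho\le1/2$. Call an edge of $G^*$ *inaccurate* if $|\hat p_{ij}-p^*_{ij}|>\rho\min\{p^*_{ij},p^*_{ji}\}$. The variance of $\hat p_{ij}$ is $p^*_{ij}p^*_{ji}/L$, so by Chebyshev's inequality an edge is inaccurate with probability at most $b/(L\rho^2)=\eta/8$.

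Each pair is thus an inaccurate edge independently, with probability at most $\eta p/8$. By (1), the probability that some vertex meets more than $\eta np/4$ inaccurate edges is at most $ne^{-\eta np/24}\le n^{-3}$.

Suppose no vertex does, and that the event of Lemma 2 holds. Count the inaccurate clean edges as corrupted. This lowers $\mathrm{clean}(S)-\mathrm{corr}(S)$ by at most $\eta D|S|/2$. Theorem 1 now applies with $\eta/2$ in place of $\eta$ and $\delta=3\rho$, and bounds the error by $96\rho\,\eta^{-1}\log(3b)$. ∎

**Dependence on the weight ratio.** No estimator achieves $O(\sqrt{\log n/L})$ with high probability and a constant independent of $b$, even without contamination. Fix $n$, $L$ and $p\le1/2$, and consider weights proportional to $(1,1,\lambda,\dots,\lambda)$ and to $(2,1,\lambda,\dots,\lambda)$. With probability $1-p$ the first two items are not compared. Conditioned on this, the total variation distance between the two data distributions tends to $0$ as $\lambda\to0$. The $\ell_1$ distance between the weight vectors tends to $1/3$, however large $L$ is.

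**Arbitrary graphs.** AAKP's condition for identifiability is that every cut contain strictly more clean edges than corrupted ones. With perfect data, this implies the hypotheses of Theorem 1 with $D=n$, $\eta=n^{-2}$ and $\delta=0$. Algorithm 1 therefore recovers $w^*$ exactly on every such instance.

## 5. Conclusion

The recovery guarantee of AAKP follows from a margin of clean edges in every cut. For the least absolute deviations fit, optimality turns that margin into geometric decay of the level sets of the error. On Erdős–Rényi graphs with $np\ge24\eta^{-2}\log n$, the margin survives every contamination of rate at most $1/4-\eta$ with high probability. Efficient recovery is therefore possible at every constant rate below the identifiability threshold, once the average degree is a large enough multiple of $\log n$.
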